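# The Memory Needed to Solve a Random Assignment Problem in k Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dense assignment problem that does not fit in memory can be solved by reading its matrix row by row and retaining only the small entries. On random $n\times n$ problems, the threshold rule of Balas, Miller, Pekny, and Toth retains at least $(1-o(1))\,n\ln n$ entries. We determine how far this can be reduced. Suppose the costs are independent uniform integers from a range at least linear and at most polynomial in $n$, and the rows are read $k$ times in the same order, with $k$ fixed. Then the memory needed to find an optimal assignment with high probability is $n(\ln n)^{1/q+o(1)}$ words, where $q=\lfloor (k+2)^2/4\rfloor$. The upper bound is attained by a sparsification procedure that verifies its answer. The lower bound holds for all randomized algorithms, whatever they store.

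Additional Key Words and Phrases: Assignment, dual variables, lower bounds, random matrices, sparsification, streaming

## 1. *Introduction*

Given an $n\times n$ matrix $(c_{ij})$, the assignment problem asks for a bijection $\mu$ from rows to columns minimizing $\sum_i c_{i\mu(i)}$. Its dual is
$$\max\Big\{\sum_i u_i+\sum_j v_j \;:\; u_i+v_j\le c_{ij}\text{ for all } i,j\Big\}.\tag{1}$$
An entry is *tight* if $u_i+v_j=c_{ij}$. The entries of every optimal assignment are tight for every optimal dual solution.

Balas, Miller, Pekny, and Toth [3] solved dense random problems with up to 900 million entries on a machine with 56 megabytes of memory. They generate the rows one by one, retain the entries below a threshold, and solve the sparse problem. The dual variables are then used to check that nothing needed was discarded. If the check fails, the threshold is doubled and the dense matrix is consulted again. This raises the question of how little memory suffices, and how much is gained by each further reading of the matrix.

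We answer it for the uniform test problems of [3]. The costs are independent and uniform on $\{0,\dots,R\}$, where $\kappa n\le R\le n^{O(1)}$ for a constant $\kappa>0$. A *$k$-pass algorithm* reads rows $1,\dots,n$ in order, $k$ times, and then outputs an assignment. A *word* is $\log_2 n$ bits. For fixed $k$, we show that
$$n(\ln n)^{1/q+o(1)}\ \text{words},\qquad q=\lfloor (k+2)^2/4\rfloor,\tag{2}$$
are necessary and sufficient for the output to be optimal with probability tending to 1. The first few exponents are $1/2,\ 1/4,\ 1/6,\ 1/9,\ 1/12$.

Threshold sparsification appears earlier in [5]. For continuous uniform costs, the bounds of Frieze and Sorkin [8] imply that $O(n\ln n)$ entries suffice. Multipass memory lower bounds for exact matching are known [2, 10], but they use specially constructed graphs. We know of no earlier bound for the uniform random problem that exceeds the $O(n)$ words occupied by the answer.

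Several of our tools are borrowed. Lemma 1 is an expansion argument of the kind used in [8]. The trees of Section 2 occur in Balinski's signature method [4], and conditioning on an optimal basis is due to Karp and to Dyer, Frieze, and McDiarmid [7]. Such trees have recently been used for random costs in [6, 11]. Lemma 7 is a finite form of the recursion in Aldous [1]. The lower bound follows the pattern of pointer chasing [10, 12], and uses the decomposition into fixed and dense coordinates of [9].

Section 2 develops bounds on the dual variables. Section 3 describes the algorithm. Sections 4 through 6 prove the lower bound, and Section 7 compares the results with the threshold rule.

## 2. *The Dual Variables*

Multiply the costs by $n/(R+1)$. Their distribution function $F$ then satisfies
$$x\le nF(x)\le x+1/\kappa,\qquad 0\le x\le n.$$
Fix $k$ and $0<\varepsilon<1/(6q)$, and put
$$\ell=\ln n,\qquad w=\ell^{\varepsilon},\qquad \rho=\lceil 2/\varepsilon\rceil,\qquad Q=\lceil \ell^2\rceil .$$
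Constants may depend on $k$, $\varepsilon$ and $\kappa$. "Whp" means with probability $1-o(1)$.

A *line* is a row or a column. An entry is *cheap* if its cost is at most $4\ell$. The cheap entries form a bipartite graph, whose degrees are whp at most $Q$.

A set of $ne^{-\Omega(w)}$ lines is *negligible*. By the degree bound, it contains $o(n)$ cheap entries, and it stays negligible when all lines within bounded distance in the cheap graph are added. If each line has some property with probability $e^{-\Omega(w)}$, then whp the lines having it are negligible.

Call an optimal dual solution *centered* if at least $n/2$ of the $u_i$ and at least $n/2$ of the $v_j$ are nonnegative.

LEMMA 1. *Whp, in every centered optimal dual solution, no component exceeds $\ell^3$ and at most $n/\ell^5$ components exceed $w$.*

PROOF. Put $g(s)=10\ln(en/s)$. Whp the following hold.

(a) Any $n/4$ or more rows meet any $n/4$ or more columns in an entry at most 32. This fails with probability at most $4^ne^{-2n}$.

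(b) For $1\le s\le n/4$, any $s$ rows have entries at most $g(s)$ in more than $2s$ columns. This fails with probability at most $\sum_s(en/s)^{3s}e^{-sg(s)/2}=o(1)$.

By (a) and centering, fewer than $n/4$ rows have $u_i>32$. Suppose exactly $s\ge1$ rows have $u_i>x$, where $x\ge32$. If $u_i>x$ and $c_{ij}\le g(s)$, then $v_j<g(s)-x$, so the row assigned to $j$ has dual value above $x-g(s)$. By (b), there are more than $2s$ such rows.

At most $\log_2(n/s)$ repetitions bring the count above $n/4$. Hence $x<32+g(s)\log_2(n/s)$. This gives $x=O(\ell^2)$, and for $x=w$ it gives $s\le ne^{-\Omega(\sqrt w)}$. The columns are symmetric. □

We now single out two dual solutions. Consider the transportation problem in which rows $2,\dots,n$ supply $n$ units each and every column demands $n-1$ units. Since $n$ and $n-1$ are coprime, its feasible bases are nondegenerate. Select an optimal basis $T$ by perturbing the costs lexicographically. It is a spanning tree with $2n-2$ entries. Each of its $n-1$ rows needs at least two entries, and so has exactly two.

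The potentials of $T$ are the unique optimal duals of the transportation problem, up to a shift. Choose the shift that makes the $\lceil n/2\rceil$th smallest $v_j$ zero, and put $u_1=\min_j(c_{1j}-v_j)$. Assign row 1 to the first minimizing column, root $T$ at that column, and assign every other row to its child. This assignment $\mu$ is tight, so $(u,v)$ is a centered optimal solution of (1). We use two of its properties.

(P1) *Given $T$, its entries, and row 1, the remaining entries are independent. Each has its original law conditioned on $c_{ij}\ge u_i+v_j$ or on $c_{ij}>u_i+v_j$.*

Indeed, these inequalities are exactly the optimality conditions for $T$, and the perturbation determines which are strict from $T$ alone.

(P2) *Every optimal solution $(u',v')$ of (1) satisfies $u_i'-u_i\le u_1'-u_1$ for all $i$.*

Indeed, if $j=\mu(h)$ is the parent of row $i$, then $u_i'-u_i\le v_j-v_j'=u_h'-u_h$.

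Let $(\bar u,\bar v)$ be the solution obtained by the same construction with rows and columns interchanged.

LEMMA 2. *Whp, $|u_1|\le w$, $\sum_i e^{u_i}\le ne^{2w}$, and $\bar u_i\le u_i+2w$ for all $i$. The transposed statements also hold; in particular, $v_j\le \bar v_j+2w$ for all $j$.*

PROOF. Row 1 is independent of $v$. By Lemma 1, whp it has no entry at most $\ell^3$ in a column with $v_j>w$. Whp it also has an entry at most $w$ in a column with $v_j\ge0$. Thus $|u_1|\le w$.

The $\bar u_i$ are exchangeable, so Lemma 1 gives $\bar u_1\le w$ whp. The comparison of $\bar u$ with $u$ now follows from (P2).

Condition as in (P1), and let $\mathcal E$ be the event that $(u,v)$ satisfies the conclusion of Lemma 1. On $\mathcal E$, at most $n/\ell^5$ columns have $v_j<-w$, since their assigned rows have dual values above $w$. Suppose also that $u_i>x$, where $i\ne1$ and $w\le x\le\ell^3$.

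With conditional probability at least $1/2$, the nontree entries of row $i$ in these columns all exceed $\ell^3$. Its other nontree entries exceed $x-w$ by feasibility. Hence
$$\Pr(\mathcal E,\ u_i>x)\le 2\Pr\big(\mathrm{Bin}(n,F(x-w))\le2\big)\le \ell^{O(1)}e^{w-x}.$$
Integration gives $E[e^{u_i};\mathcal E]\le\ell^{O(1)}e^w$. Markov's inequality completes the proof. □

In particular, whp all components of both solutions are at most $\ell+4w\le2\ell$, and all their tight entries are cheap.

The next lemma shows that a large dual variable always has a visible cause nearby.

LEMMA 3. *Let $1\le r\le\rho$, $d\ge6$, $w^2\le D\le\ell$, and $d^rD\ge w\ell$. Whp the following holds for every column set $J$, every row $i$ with $u_i>(r+1)D$, and every row $i^*\ne i$. There are rows $i=i_0,\dots,i_h$, with $h<r$ and none equal to $i^*$, such that*

(a) *for $t<h$, the column $\mu(i_{t+1})$ lies in $J$, and row $i_t$ has an entry at most $D$ in it;*

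(b) *row $i_h$ has fewer than $d$ entries at most $D$ in the columns of $J$.*

*The transposed statement holds for $\bar v$.*

PROOF. Condition as in (P1), and assume the bounds on $u$ in Lemma 2. Then at most $ne^{2w-D}$ columns have $v_j<-D$. For $i\ne1$, draw an arc $i\to i'$ if $\mu(i')$ is such a column and row $i$ has a nontree entry at most $D$ in it. The possible arcs occur independently, each with probability at most $2D/n$.

Let $m=\lceil4\ell/D\rceil$. If more than $m$ rows are reachable from a given row, then the first $m$ rows explored emit at least $m$ arcs. This has probability at most $(2eDe^{2w-D})^m\le n^{-2}$. So whp at most $m$ rows are reachable from any row.

Suppose the required sequence does not exist. Let $h<r$, and consider a row with dual value above $(r+1-h)D$. Each of its entries at most $D$ lies in a column with $v_j<-(r-h)D$. The row assigned to that column has dual value above $(r-h)D$, and so is not row 1.

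Starting from $i$, we therefore have at least $d-3$ arcs through $J$ available at each of $r$ steps, after excluding two tree entries and the entry leading to $i^*$. This gives $(d-3)^r$ or more walks of length $2r$ in the cheap graph. They do not backtrack, since they alternate between nontree and tree entries.

Three such walks with the same endpoint would span a connected graph of bounded size with more edges than vertices. The expected number of such subgraphs is $\ell^{O(1)}/n$, so whp there are none. Hence at least $(d-3)^r/2>m$ rows are reachable, a contradiction. □

The choice $d=w$, $r=\rho$ satisfies the hypothesis for every permitted $D$.

## 3. *The Sparsification Algorithm*

Let $\alpha=\lfloor k/2\rfloor$ and $\beta=\lceil k/2\rceil$, so that $q=(\alpha+1)(\beta+1)$. Put $\sigma=\ell^{1/q}$ and $H_m=w\sigma^m$.

The algorithm keeps a bound $a_i$ for each row and a bound $b_j$ for each column, all initially $2\ell$. An entry is a *candidate* if $c_{ij}\le a_i+b_j$ when it is read.

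*Marking (passes $1,\dots,\beta$).* Let $H=H_{\alpha+1}$. A row is marked in a pass if it has fewer than $H/2$ entries at most $H$, or if it has an entry at most $H$ in a column marked in the preceding pass. A marked row marks the columns of all its cheap entries. In pass $\beta$, each unmarked row receives $a_i:=(\rho+2)H$ as it arrives.

*Reduction (passes $\beta,\dots,k$).* Give these passes the indices $t=\alpha+1,\dots,1$. Thus pass $\beta$ performs both tasks. The pass with index $t$ proceeds as follows.

1. Discard all stored entries, and reset every $b_j$ to $2\ell$.
2. For $m=q-1,\dots,t$, read the next $\lceil2n/\sigma^m\rceil$ rows and store their candidates. Call a column *deficient* if it has fewer than $w$ entries at most $H_m$ in this block. Set $b_j:=(\rho+2)H_m$ unless a path of at most $2\rho$ stored entries joins $j$ to a deficient column.
3. Let $J$ consist of the first $\min\{n,\lceil2n/\sigma^{t-1}\rceil\}$ columns. Read the remaining rows and store their candidates in $J$.
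4. If $t>1$, call a row *deficient* if it has fewer than $w$ entries at most $H_{t-1}$ in $J$. Set $a_i:=(\rho+2)H_{t-1}$ unless a path of at most $2\rho$ stored entries joins $i$ to a deficient row.

*Verification.* Solve the sparse problem stored in the last pass. Accept its solution if it has an optimal dual solution bounded above by $(a,b)$. This is a system of difference constraints, which can be tested by a shortest path computation. Report failure if the test fails or the memory bound below is exceeded.

THEOREM 1. *For fixed $k$ and uniform costs with $\kappa n\le R\le n^{O(1)}$, the algorithm makes $k$ passes and uses $O(n\ell^{1/q+\varepsilon})$ words. It accepts whp, and every assignment it accepts is optimal.*

PROOF. In the last pass, $J$ contains all columns and the $b_j$ only decrease. Every discarded entry therefore exceeds the final $a_i+b_j$. So an accepted dual solution is feasible for the dense problem, and the accepted assignment is optimal.

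We claim that whp, throughout the run,
$$a_i\ge u_i+2w\ge\bar u_i,\qquad b_j\ge\bar v_j.\tag{3}$$
This holds initially by Lemma 2. While it holds, all entries of all optimal assignments are candidates.

For the marking rule, apply Lemma 3 with $r=\beta$, $D=H$, $d=H/2$, and all columns. If $u_i>(\beta+1)H$, then $i_h$ is marked in every pass, $i_{h-1}$ is marked from pass 2 on, and so forth. Hence $i$ is marked in pass $\beta$.

For Step 4, apply Lemma 3 with $r=\rho$, $D=H_{t-1}$, and $d=w$. The entries of the resulting path are candidates in $J$, so they are stored. For Step 2, apply the transposed lemma to the current block, with $D=H_m$. This proves (3), and $(\bar u,\bar v)$ passes the final test.

By Chernoff's bound, whp the deficient lines and the rows marked in pass 1 are negligible. Hence so are all lines whose bound is ever left unreduced, and these account for $o(n)$ stored entries.

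Apart from them, block $m$ stores only entries of cost $O(H_{m+1})$, and Step 3 stores only entries of cost $O(H_t)$. In each case the number of such entries is binomial with mean $O(nw\sigma)$, so whp it is $O(nw\sigma)$. The marks, the bounds, and the working vectors take $O(n)$ words. □

## 4. *The Lower Bound: General Considerations*

For the lower bound we charge only for the memory carried from one row to the next, and we place no limit on computation.

THEOREM 2. *Let $k$ be fixed, and let the costs be uniform with $R\ge\kappa n$. Every randomized $k$-pass algorithm with at most $n\ell^{1/q-3\varepsilon}$ words of memory outputs an optimal assignment with probability $o(1)$.*

The idea is that, for some early row, every column the algorithm remembers is made expensive by a later row. Those later rows act through entries that the algorithm has forgotten, and they are in turn pushed by still later rows. Each pass uncovers only one level of this structure.

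By fixing the coins, we may assume that the algorithm is deterministic. Let $K$ be the power of 2 with $\ell^{1/q-2\varepsilon}\le K<2\ell^{1/q-2\varepsilon}$, and put $\delta=1/(16\rho)$. Then $K\ge w^4$, and the memory is at most $nK/w$ words.

Divide the rows into consecutive segments $0,1,\dots,k+1$ of nearly equal size. Call a column *unsafe* if a path of at most $2\rho$ cheap entries of segment 0 joins it to a column having fewer than $w$ entries at most $w^2$ in that segment. Otherwise it is *safe*. Whp the unsafe columns are negligible, and by Lemmas 2 and 3,
$$v_j\le K\ \text{ for safe } j,\qquad v_j\le2\ell\ \text{ for all } j.\tag{4}$$

Sort each row of segments $1,\dots,k$, breaking ties at random. The permutations that place the sorted values into columns are uniform and independent of the values. Let $X_s$ denote the permutations of segment $s$, and let $X_{k+1}$ be the last segment itself. A *slot* is a pair (row, rank) whose value is cheap. It *points* to the column where that value is placed.

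We disclose the input gradually to a *record*. Initially the record contains segment 0, the sorted values, and one bit for each of segments $1,\dots,k$, telling whether more than $Q$ of its slots point to a single column. We may assume that all these bits are negative, that no row has more than $Q$ slots, and that the unsafe columns are negligible.

Then, for $s=k,k-1,\dots,1$, we disclose:

1. the memory at the ends of segments $1,\dots,s$ in pass $k+1-s$;
2. a table of $o(n\log n)$ bits, defined in Section 5, that depends only on $X_s$ and the record;
3. the part containing $X_s$, when Lemma 4 below is applied to the values of $X_s$ consistent with the record;
4. all of $X_{s+1}$.

The memory at the start of each pass is determined by the earlier record. Thus each disclosure is a function of the record and of one segment, and the undisclosed segments remain conditionally independent.

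Let $\mathcal F_s$ be the record after item 3, and let $\nu_s$ be the law of $X_s$ given $\mathcal F_s$. Let $\nu_{k+1}$ be the original law of $X_{k+1}$. Given $\mathcal F_s$, the segment $X_{s+1}$ still has law $\nu_{s+1}$, and all later segments are known. The output is determined by $\mathcal F_1$ and $X_2$.

LEMMA 4. *Any set of values of $X_s$ can be partitioned so that each part has a set of* fixed *slots, constant on the part, and the remaining* free *slots satisfy*
$$\Pr(t\text{ given free slots point to given columns})\le n^{-(1-\delta)t}\tag{5}$$
*under the uniform law on the part. For every $B\ge1$, the parts with more than $2B/(\delta\log_2n)$ fixed slots have total original probability below $2^{-B}$.*

PROOF. Among the values not yet removed, take a largest set of slots, say $t$ of them, having a setting of relative frequency at least $n^{-(1-\delta)t}$. The empty set is allowed. Remove the values with this setting as one part, and repeat. Maximality gives (5).

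A setting of $t$ slots has original probability at most $(2/n)^t$. So, while the remainder has probability at least $2^{-B}$, we have $2^{-B}n^{-(1-\delta)t}\le(2/n)^t$. This gives the bound on $t$. □

Before it is partitioned, segment $s$ has disclosed $B_0=O((nK/w)\log n)$ bits. With the other segments held constant, these bits divide its values into at most $2^{B_0}$ consistent sets. Taking $B=B_0+n$ shows that whp
$$\text{each segment has }O(nK/w)\text{ fixed slots.}\tag{6}$$

## 5. *The Blocking Trees*

A *height* is a power of 2 in $[K,\ell]$. A *request* $(j,y)$, with $y$ a height, asks that $v_j\le-y$. Requests of *level* $s$, for $2\le s\le k+1$, will be served by rows of segment $s$.

Define budgets by
$$G_{k+1}(y)=y,\qquad G_s(y)=wy\,G_{s+1}(2y)+G_{s+1}(Ky).\tag{7}$$
Each ratio $G_s(y)/y$ is nondecreasing. Expand $G_1(K)$ into $2^k$ terms. A term that takes the second summand $a$ times is at most $w^k$ times a product of $k-a+1$ arguments, each $O(K^{a+1})$. Since $(a+1)(k-a+1)\le q$ and $q\ge k+1$, for large $n$ we have
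$$G:=G_1(K)=O(w^kK^q),\qquad G\le\ell^{1-\varepsilon},\qquad K^{k+1}\le\ell.\tag{8}$$
This is the source of the exponent in (2).

Put $z_{k+1}(j,y)=2y$. For $s=k,\dots,1$, make the following definitions.

- A row $r$ of segment $s$ is *$y$-light* if all its slots point to safe columns and
$$\sum_{j:\ c_{rj}\le2y}G_{s+1}\big(z_{s+1}(j,y)\big)\le G_s(y).\tag{9}$$
- $N_s(j,z)$ is the number of entries at most $z/2$ that column $j$ has in $z$-light rows of segment $s$. These numbers, for all columns and heights, form the table in item 2. It has $O(n\log^2\ell)$ bits.
- $z_s(j,y)$ is the least height $z\ge2y$ for which $N_s(j,z)$ exceeds the number of fixed slots of segment $s$ pointing to $j$. It is $\infty$ if there is no such height.

The *weight* of a level $s$ request $(j,y)$ is $G_s(z_s(j,y))$. It is determined by $\mathcal F_s$.

LEMMA 5. *Whp, for every $1\le s\le k$ and every height $y\le K^s$, all but $o(n)$ rows of segment $s$ are $y$-light.*

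PROOF. Let $c=1/(10(k+2))$. Whp, for every height $z$ and every set comprising at least half of a segment, at most $8n/(cz)$ columns have fewer than $cz$ entries at most $z/2$ in that set. Indeed, each column does so independently with probability at most $e^{-cz/4}$, and there are at most $4^n$ choices of the row and column sets.

We use downward induction on $s$. First we show that, for heights $2y\le z\le K^{s+1}$,
$$\#\{j:z_{s+1}(j,y)>z\}=O\big(nK/(wz)\big).\tag{10}$$
This is trivial for $s=k$. For $s<k$, a column counted here either has $N_{s+1}(j,z)<cz$ or receives at least $cz$ fixed slots. The induction hypothesis and the preceding paragraph bound the first kind, and (6) bounds the second.

Set aside the rows with a slot in an unsafe column, or in a column having more than $4y$ entries at most $2y$. Whp these rows are negligible. Also set aside the rows with an entry at most $2y$ in a column with $z_{s+1}(j,y)>Ky$. By (10), this removes $O(n/w)$ further rows.

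Sum the left side of (9) over the remaining rows, grouping the columns by $z_{s+1}(j,y)$. By (10) and the monotonicity of $G_{s+1}(z)/z$, the total is at most
$$4yn\,G_{s+1}(2y)+O(n\ln\ell/w)\,G_{s+1}(Ky)=o(n)\,G_s(y).$$
Hence only $o(n)$ of these rows violate (9). □

From now on we consider only requests of weight at most $G$. To each we attach a nonnegative random variable $L_s(j,y)$. Write $z=z_s(j,y)$.

*Level $k+1$.* A *blocker* is a row of the last segment with an entry at most $z/2$ in column $j$, no other entry at most $2z$, and no other cheap entry in an unsafe column. The expected number $\zeta$ of blockers satisfies $e^{-3z}\le\zeta\le1$. Put $L_{k+1}(j,y)=1/(\zeta e^{-\zeta})$ if there is exactly one blocker, and $L_{k+1}(j,y)=0$ otherwise.

*Level $s\le k$.* By the definition of $z$, some $z$-light row of segment $s$ has a *free* slot of cost at most $z/2$ pointing to $j$. The first such row $r$ is the blocker. The *children* of the request are the level $s+1$ requests $(j',z)$ with $j'\ne j$ and $c_{rj'}\le2z$. Let $L_s(j,y)$ be the product of their values $L_{s+1}$.

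By (9), the total weight of the children is at most the weight of their parent. For a list $A$ of level $s$ requests, let $L_s(A)$ be the product of their values. If $A$ has total weight at most $G$, then it has at most $G$ members, and
$$L_s(A)\le\Lambda:=e^{4G}=n^{o(1)}.$$

A list is *proper* if its columns are distinct. Because blockers use free slots, their children seldom coincide, even across independent samples.

LEMMA 6. *Condition on $\mathcal F_s$, where $2\le s\le k$. Take a proper list $A$ and $m$ independent samples from $\nu_s$, with $m|A|=n^{o(1)}$. Order the pairs (sample, request). Call a pair* repeated *if it shares a child column with an earlier pair. Then any $t$ given pairs are all repeated with probability at most $n^{-t/5}$.*

PROOF. Use one common set of columns and a separate copy of the rows for each sample. A repeated pair yields a trail from its requested column, through its blocker, the shared column, and the earlier blocker, to the earlier requested column. If the two blockers coincide, omit the middle two edges. The first and last edges of each trail are free slots.

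Choose one trail for each of the $t$ pairs. Their union has at most $4t$ edges, of which $f$, say, are free. Delete the free edges, and let $h$ be the number of remaining components that contain no requested column.

Each of these components is entered and left by a trail, so it contains at least two ends of free edges. At least $t$ ends of free edges lie at requested columns. Hence $2h\le2f-t$.

Fix the shape of the union, including the sample indices, the ranks and types of the slots, and the requested columns. There are $n^{o(t)}$ shapes. Each has at most $n^hQ^{4t}$ placements consistent with the fixed slots. By (5), each placement has probability at most $n^{-(1-\delta)f}$. Finally,
$$h-(1-\delta)f\le-t/2+4\delta t\le-t/4.\qquad\square$$

LEMMA 7. *If (4) holds and $L_s(j,y)>0$, then $v_j\le-y$.*

PROOF. Use downward induction on $s$, and let $r$ be the blocker. Every $j'\ne j$ satisfies $c_{rj'}-v_{j'}\ge z$. For entries at most $2z$, this follows from the induction hypothesis. For the other cheap entries, it follows from the safety of their columns. For entries above $4\ell$, it follows from $v_{j'}\le2\ell$.

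Row $r$ has two tight entries, so at least one lies outside column $j$. Hence $u_r\ge z$, and $v_j\le c_{rj}-u_r\le-z/2\le-y$. □

We next show that the record gives almost no help in predicting which requests are served. For $2\le s\le k+1$, put
$$f_s(A)=E[L_s(A)\mid\mathcal F_{s-1}].$$
This is the average of $L_s(A)$ over $X_s\sim\nu_s$, with the later segments held constant. Let $\eta=\exp(-\ell^{1-\varepsilon/2})$, and define
$$B_2=Q^2,\qquad m_s=\lceil8\ell B_s/\eta\rceil,\qquad B_{s+1}=Qm_sB_s.$$
All the $B_s$ and $m_s$ are $n^{o(1)}$.

LEMMA 8. *With probability at least $1-k/n$, we have $f_s(A)\le1+\eta$ for every $2\le s\le k+1$ and every proper level $s$ list $A$ with $|A|\le B_s$.*

PROOF. A row of the last segment cannot block two different columns. The multinomial formula therefore gives, for proper lists of size $n^{o(1)}$,
$$f_{k+1}(A)=1+O(|A|^2/n).\tag{11}$$

Now let $s\le k$. Condition on an $\mathcal F_s$ for which the assertion holds at level $s+1$, and write $f_s(A)^{m_s}$ as an average over $m_s$ independent samples from $\nu_s$. Bound the factor belonging to each repeated pair by $\Lambda$. The children of the other pairs form a proper list of size at most $B_{s+1}$.

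Averaging first over $X_{s+1}$ and then using Lemma 6, we obtain
$$E[f_s(A)^{m_s}\mid\mathcal F_s]\le(1+\eta)\big(1+\Lambda n^{-1/5}\big)^{m_sB_s}\le3.$$
Thus $f_s(A)>1+\eta$ has probability at most $3(1+\eta)^{-m_s}\le3e^{-4\ell B_s}$. There are at most $e^{2\ell B_s}$ lists, so level $s$ fails with probability at most $1/n$. □

## 6. *The Last Pass*

For a row $i$ of segment 1, let $A_i$ consist of the pairs $(j,K)$ such that a fixed slot of $i$ of cost at most $2K$ points to $j$. We regard these as level 2 requests. Call $i$ *eligible* if

- $A_i$ has total weight at most $G$;
- all fixed slots of $i$ point to safe columns;
- $i$ has at least two free slots of cost at most $K/2$.

The set $I$ of eligible rows and the lists $A_i$ are determined by $\mathcal F_1$. The first two conditions hold for every $K$-light row. By (6) and Chernoff's bound, whp the third fails for only $o(n)$ rows. Lemma 5 therefore gives $|I|=\Omega(n)$ whp.

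Write $L_i=L_2(A_i)$. Each list $A_i$ shares a column with at most $Q^2$ of the lists, itself included.

LEMMA 9. *Whp, $\sum_{i\in I}L_i=\Omega(n)$.*

PROOF. Fix a row $i$ of segment 1. Let $\mathcal A_s$ be the set of proper level $s$ lists of total weight at most $G$ whose columns can be reached from $i$ by at most $2s$ cheap entries of segments $1,\dots,s-1$. Then $|\mathcal A_s|\le N$, where $N=\exp(O(G\ln\ell))$. Put
$$d_s=E\max_{A\in\mathcal A_s}|f_s(A)-1|.$$
By (11), $d_{k+1}\le\eta$.

For $2\le s\le k$, condition on $\mathcal F_s$ and $X_1,\dots,X_{s-1}$. This determines $\mathcal A_s$, and it leaves $X_s$ and $X_{s+1}$ independent with laws $\nu_s$ and $\nu_{s+1}$.

Let $A\in\mathcal A_s$, and let $A'$ be the list of its children. Then $f_s(A)$ and $f_{s+1}(A')$ have the same conditional mean. By Lemma 6, $A'\in\mathcal A_{s+1}$ except with probability at most $Gn^{-1/5}$.

Apply the identity $|x-1|=2(x-1)^++(1-x)$ to $f_s(A)$, sum over $A$, and remove the conditioning. By Lemma 8,
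$$d_s\le N\big(2\eta+2k\Lambda/n+Gn^{-1/5}+d_{s+1}\big).$$
Hence $d_2=O(N^k\eta)=o(1)$ by (8), uniformly in $i$.

Since $A_i\in\mathcal A_2$ when $i$ is eligible, whp $E[\sum_{I}L_i\mid\mathcal F_1]=(1+o(1))|I|$. By Lemma 8, whp the conditional second moment is at most $(1+\eta)|I|^2+|I|Q^2\Lambda^2$. Chebyshev's inequality completes the proof. □

It remains to rule out that the free slots of these rows also point to expensive columns. Call a row *poor* if it has fewer than $w$ entries at most $w^2$. Whp the poor rows are negligible.

Call $i\in I$ *exposed* if one of its free slots points to a column joined to a poor row by a path of at most $2\rho$ cheap entries that avoids $i$.

LEMMA 10. *Whp, the sum of $L_i$ over the exposed rows is $o(n)$.*

PROOF. Condition on an $\mathcal F_1$ satisfying Lemma 8. A *route* $\gamma$ is a simple path in the complete bipartite graph that starts at a column and has at most $2\rho$ edges, with each edge in segment 1 labeled by a slot of its row. Let $t(\gamma)$ be the number of labels that are free slots.

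Let $\pi_i(\gamma)$ be the $\nu_1$-probability that all labels point as $\gamma$ requires and that some free slot of $i$ points to the first column of $\gamma$. Put $\pi_i(\gamma)=0$ if $i$ lies on $\gamma$. By (5),
$$\pi_i(\gamma)\le M(\gamma):=Qn^{-(1-\delta)(t(\gamma)+1)}.$$

Expand the $Q$th power of $\sum_I\pi_i(\gamma)L_i$. When the list of an index shares a column with the list of an earlier index, bound its $L_i$ by $\Lambda$. There are at most $Q^3$ choices for such an index. Lemma 8 applies to the remaining factors, so
$$E\Big[\Big(\sum_I\pi_i(\gamma)L_i\Big)^Q\Bigm|\mathcal F_1\Big]\le(1+\eta)\Big(\sum_I\pi_i(\gamma)+Q^3\Lambda M(\gamma)\Big)^Q.$$
There are $n^{O(1)}$ routes, and $2^{-Q}=n^{-\omega(1)}$. Hence whp every route satisfies
$$\sum_I\pi_i(\gamma)L_i\le2\sum_I\pi_i(\gamma)+2Q^3\Lambda M(\gamma).\tag{12}$$

Now condition on $X_2$ as well. This determines the $L_i$ and the poor rows, and leaves $X_1$ with law $\nu_1$. Sum (12) over the routes that end at a poor row, are cheap outside segment 1, and agree with the fixed slots. The left side bounds the conditional mean of the sum in the lemma.

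The first term on the right is at most twice the expected number of cheap paths of bounded length ending at poor rows. This is $o(n)$, since the poor rows are negligible.

There are at most $n^{t+1}\ell^{O(1)}$ such routes with $t(\gamma)=t$. The second term therefore totals at most $n^{\delta(2\rho+1)+o(1)}=o(n)$. Markov's inequality completes the proof. □

PROOF OF THEOREM 2. Call $i\in I$ *guessed* if the output assigns it to a column to which one of its free slots points. The output and the $L_i$ are determined by $\mathcal F_1$ and $X_2$. By (5), the expected sum of $L_i$ over the guessed rows is at most $n\Lambda Qn^{-(1-\delta)}=o(n)$.

By Lemmas 9 and 10, whp some eligible row $i$ has $L_i>0$ and is neither guessed nor exposed. Suppose that the output is optimal. Its entry in row $i$ is tight, hence cheap, and so it occupies a fixed slot.

Every fixed slot of $i$ satisfies $c_{ij}-v_j\ge K$. This follows from Lemma 7 if $c_{ij}\le2K$, and from (4) otherwise. Thus $u_i\ge K$.

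By eligibility, some free slot of $i$ of cost at most $K/2$ points to a column $j\ne\mu(i)$. Then $v_j\le-K/2$, so the row $\mu^{-1}(j)$ has dual value at least $K/2>(\rho+1)w^2$.

Apply Lemma 3 to this row, with $D=w^2$, $d=w$, $r=\rho$, $i^*=i$, and all columns. It yields a path of at most $2\rho$ cheap entries from $j$ to a poor row, avoiding $i$. Thus $i$ is exposed, a contradiction. Hence whp the output is not optimal. □

Since $\varepsilon$ can be arbitrarily small, Theorems 1 and 2 establish (2).

## 7. *Application to Threshold Sparsification*

For any fixed $\theta>0$, a row has no entry of scaled cost at most $(1-\theta)\ln n$ with probability $\Omega(n^{\theta-1})$. The rows are independent, so whp such a row exists. A common threshold, as used in [3], must therefore retain at least $(1-o(1))\,n\ln n$ entries, however often it is revised. Table I shows what the best use of the same passes achieves.

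TABLE I. WORDS OF MEMORY PER ROW, AS A POWER OF $\ln n$ (UP TO $o(1)$)

| Passes | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Common threshold, at least | 1 | 1 | 1 | 1 | 1 | 1 |
| Best possible | 1/2 | 1/4 | 1/6 | 1/9 | 1/12 | 1/16 |

These statements are asymptotic, and we claim no saving at the problem sizes tested in [3]. They show that the scheme used there, of retaining entries and verifying the result with dual variables, is optimal for uniform costs up to a factor $(\ln n)^{o(1)}$ once the common threshold is replaced by row and column bounds. They also show that no fixed number of passes reduces the memory to the $O(n)$ words occupied by the solution itself.

## REFERENCES

1. ALDOUS, D. J. The ζ(2) limit in the random assignment problem. *Random Struct. Algorithms 18* (2001), 381–418.
2. ASSADI, S., AND RAZ, R. Near-quadratic lower bounds for two-pass graph streaming algorithms. arXiv:2009.01161, 2020.
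3. BALAS, E., MILLER, D., PEKNY, J., AND TOTH, P. A parallel shortest augmenting path algorithm for the assignment problem. *J. ACM 38* (1991), 985–1004.
4. BALINSKI, M. L. Signature methods for the assignment problem. *Op. Res. 33* (1985), 527–536.
5. CARPANETO, G., AND TOTH, P. Primal-dual algorithms for the assignment problem. *Disc. App. Math. 18* (1987), 137–153.
6. D'AMBROSIO, I. Exact asymmetric TSP in polynomial expected time. arXiv:2612.33861, 2026.
7. DYER, M. E., FRIEZE, A. M., AND MCDIARMID, C. J. H. On linear programs with random costs. *Math. Prog. 35* (1986), 3–16.
8. FRIEZE, A., AND SORKIN, G. B. The probabilistic relationship between the assignment and asymmetric traveling salesman problems. *SIAM J. Comput. 36* (2007), 1435–1452.
9. GÖÖS, M., LOVETT, S., MEKA, R., WATSON, T., AND ZUCKERMAN, D. Rectangles are nonnegative juntas. *SIAM J. Comput. 45* (2016), 1835–1869.
10. GURUSWAMI, V., AND ONAK, K. Superlinear lower bounds for multipass graph processing. *Algorithmica 76* (2016), 654–683.
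11. MORDANT, G. A central limit theorem for the random assignment problem. arXiv:2608.05123, 2026.
12. NISAN, N., AND WIGDERSON, A. Rounds in communication complexity revisited. *SIAM J. Comput. 22* (1993), 211–219.
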